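\documentclass[12pt,oneside]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Si}{\mathrm{Si}}
\newcommand{\Yo}{\mathrm{Yo}}
\newcommand{\Do}{\mathrm{Do}}
\newcommand{\Bo}{\mathrm{Bo}}
\newcommand{\CLR}{\mathrm{CLR}}
\newcommand{\CM}{\mathrm{CM}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}\nopagebreak}

\begin{document}

\title{A Short Proof of the Majority Power Bounds for Voting Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
How large must a group of voters who rank the same $k$ of $m$ candidates on top be to ensure that one of these candidates wins? Kondratev and Nesterov studied this quota for a range of classical voting rules. We give a short, self-contained proof of their bounds, with one correction. The key step, needed for the Condorcet least-reversal rule, replaces a decomposition of tournament matrices by the fact that $r$ distinct positive integers sum to at least $r(r+1)/2$. The correction concerns the convex median rule: their three-case formula is right for $k\le 3$ but fails, for example, at $k=4$, $m=9$, and we replace it by one equation valid for all $m>k$. For Dodgson's rule an averaging argument lowers the sufficient quota from $k/(k+1)$ to $(3k-1)/(4k)$; we do not determine the exact quota of this rule.
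\end{abstract}

\maketitle

\section{Introduction}

A majority may agree on a party and still be divided over its nominees. Whether the division costs it the election depends on the voting rule.

In Table~\ref{example}, 18 of 33 voters place the nominees $b_1,b_2,b_3$ above the only other candidate, $a$. Suppose that we charge each candidate for every pairwise defeat, by the shortfall from half of the votes, and elect the candidate with the smallest total. This is the \textbf{Condorcet least-reversal rule}. Each nominee loses one comparison by $11:22$ and is charged $5.5$. Candidate $a$ loses three comparisons by $15:18$, is charged $4.5$, and wins.

\begin{table}[ht]
\caption{A divided majority}\label{example}
\begin{tabular}{|c|c|c|c|c|c|c|}
\hline
number of voters & 6 & 6 & 6 & 5 & 5 & 5\\
\hline
1st & $b_1$ & $b_2$ & $b_3$ & $a$ & $a$ & $a$\\
2nd & $b_2$ & $b_3$ & $b_1$ & $b_1$ & $b_2$ & $b_3$\\
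3rd & $b_3$ & $b_1$ & $b_2$ & $b_2$ & $b_3$ & $b_1$\\
4th & $a$ & $a$ & $a$ & $b_3$ & $b_1$ & $b_2$\\
\hline
\end{tabular}
\end{table}

Kondratev and Nesterov (2020), henceforth KN, measure the \textbf{majority power} of a rule by the share of voters above which such an outcome is impossible. Their main result, Theorems 1 to 11 of their paper, is a list of these quotas.\footnote{All references to KN, including the correction below, are to the arXiv version dated 3 June 2019.} We prove the whole list, as summarized in Table~\ref{summary}, without using any outside result.

The difficulty is to show that no division of the majority is worse than a cyclic one, like that in Table~\ref{example}. For scoring rules it suffices to average over the nominees. For the least-reversal rule averaging fails: a unanimous ranking of three nominees gives a larger average charge than a cycle does. One has to find a particular nominee whose charge is small. KN appeal here to a decomposition of tournament matrices due to Saari (2000).\footnote{They use it to write a tournament matrix as a transitive matrix plus the matrix of a Condorcet $k$-tuple. For $k\ge4$ the cyclic component is in general a combination of several such tuples, so this step needs further argument. The top candidate of Saari's transitive component is the Borda winner, so our choice of nominee is implicit in their approach.}

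We use a direct count instead. Restrict the $n$ ballots to the $k$ nominees, let $b$ be a Borda winner, and bend each ballot into a circle. The upward distances from $b$ to any $r$ rivals are distinct positive integers. Adding them over the voters shows that $b$ collects at least
\[
\frac nk+\frac{2n}k+\dots+\frac{rn}k
\]
votes against these rivals, which is what a nominee in the cycle collects against her $r$ strongest rivals.\footnote{This is Lemma~\ref{pairs}. The case $r=1$ recovers the classical threshold $(k-1)/k$ for supermajority cycles (Usiskin, 1964; Greenberg, 1979), which Baharad and Nitzan (2003) connect with the Borda rule. A bound of the same triangular shape, also tight on a cyclic example, appears in the work of Huang et al.\ (2013) on feedback arc sets.}

Several other arguments also become shorter. One pigeonhole argument covers Simpson's and Young's rules, with no divisibility cases. One equation covers the convex median rule for all $m>k$, and it shows that the formula in KN needs a correction. For Dodgson's rule, plain averaging gives more than KN prove. Their further theorem on positional dominance follows from the bounds for scoring rules.

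We keep what is already simple. The cyclic profile, the averaging for scoring rules, the pigeonhole choice of a nominee, the runoff argument, and the evaluation point $t=2kp$ for the convex median are all due to KN.

Section~\ref{model} fixes the notation, section~\ref{results} states the theorems, and section~\ref{remarks} comments on them. All proofs are in the Appendix.

\section{Model}\label{model}

\subsection{Voting Problem}

Each of $n$ voters submits a ballot, that is, a linear order on a set $A$ of $m$ candidates. A \textbf{voting rule} assigns to each such profile a nonempty set of winners. We write $h(a,b)$ for the number of voters who prefer $a$ to $b$, $n_j(a)$ for the number who put $a$ in position $j$, and $x_+=\max\{x,0\}$. Candidate $a$ is a \textbf{majority winner} if $n_1(a)>n/2$, a \textbf{Condorcet winner} if $h(a,c)>n/2$ for all $c\ne a$, and a \textbf{weak Condorcet winner} if $h(a,c)\ge n/2$ for all $c\neq a$.

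Fix $B\subset A$ with $|B|=k$ and $1\le k<m$. Candidates in $B$ are \textbf{members}, and the others are \textbf{outsiders}. A voter is a \textbf{supporter} if she ranks all members above all outsiders, and an \textbf{opponent} otherwise. Throughout, $p$ is the share of supporters and $u=(1-p)n$ is the number of opponents.

For $q\in(0,1)$, the \textbf{$(q,k,m)$-majority criterion} of KN requires that no outsider wins when $p>q$, whatever the set $B$, the number of voters, and the profile. A rule has \textbf{quota} $q^*$ if it satisfies the criterion exactly when $q\ge q^*$. Quota $1$ thus means that the criterion always fails.

\subsection{Voting Rules}

A \textbf{monotonic scoring rule} awards $s_j$ points for position $j$, where $s_1\ge\dots\ge s_m$ and $s_1>s_m$; the highest totals win. We put
\[
\overline s=\frac{s_1+\dots+s_k}{k},\qquad \underline s=\frac{s_{m-k+1}+\dots+s_m}{k}.
\]
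Examples are \textbf{plurality} $(1,0,\dots,0)$, \textbf{inverse plurality} $(1,\dots,1,0)$, and the \textbf{Borda rule} $(m-1,\dots,1,0)$, whose score we denote by $\Bo$. \textbf{Black's rule} elects the Condorcet winner when there is one, and the Borda winners otherwise. \textbf{Plurality with runoff} holds a majority vote between the two candidates with the most first places; ties may be broken in any way.

\textbf{Simpson's rule} maximizes $\Si(a)=\min_{c\ne a}h(a,c)$. \textbf{Young's rule} minimizes $\Yo(a)$, the least number of voters whose removal makes $a$ a weak Condorcet winner. \textbf{Dodgson's rule} minimizes $\Do(a)$, the least number of swaps of adjacent candidates on ballots that makes $a$ a Condorcet winner. The \textbf{Condorcet least-reversal rule} minimizes
\[
\CLR(a)=\sum_{c\ne a}\Bigl(\frac n2-h(a,c)\Bigr)_+ .
\]

For real $t\ge1$, the normalized truncated Borda score
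\[
T_t(a)=\sum_{j=1}^m\Bigl(1-\frac{j-1}{t}\Bigr)_+n_j(a)
\]
is continuous and nondecreasing in $t$, starts at $T_1(a)=n_1(a)$, and tends to $n$. The \textbf{convex median rule} (Kondratev, 2018) elects the majority winner when there is one, and otherwise minimizes $\CM(a)=\max\{t\ge1: T_t(a)\le n/2\}$.

A coalition of $v$ voters blocks $a$ if there is a set $S$ of candidates with $m-|S|<mv/n$ such that all these voters rank all of $S$ above $a$. The \textbf{proportional veto core} (Moulin, 1981) consists of the unblocked candidates.

\section{Results}\label{results}

Unless a theorem says otherwise, $m>k\ge1$ are arbitrary.

\begin{table}[ht]
\caption{Quotas and the corresponding theorems}\label{summary}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|c|c|c|}
\hline
Voting rule & Quota & Here & In KN\\
\hline
Simpson's, Young's ($k\ge2$) & $(k-1)/k$ & \ref{simpson} & 2, 3\\
Condorcet least-reversal & $\frac12+\lfloor (k-1)^2/4\rfloor/(2k^2)$ & \ref{clr} & 4\\
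Dodgson's & between $q_{\CLR}$ and $(3k-1)/(4k)$ & \ref{dodgson} & 8\\
Plurality with runoff & $1/2$ or $k/(k+2)$ & \ref{runoff} & 5\\
Convex median & root of (\ref{cmeq}) & \ref{median} & 7\\
Proportional veto core & $(m-k)/m$ & \ref{core} & 9\\
Monotonic scoring & formula (\ref{scoreq}) & \ref{scoring} & 1, 10, 11\\
Black's ($k\ge2$) & $(2m-k-1)/(2m)$ & \ref{scoring} & 6\\
\hline
\end{tabular}

\smallskip
{\footnotesize\emph{Notes}: $q_{\CLR}$ is the least-reversal quota. Theorem 8 of KN is strengthened and their Theorem 7 is corrected. The other entries agree with KN.}
\end{table}

\subsection{Majority-Consistent Voting Rules}

The rules in this subsection elect a majority winner whenever one exists. So do plurality and Black's rule, which we treat later with the scoring rules.

\begin{theorem}\label{simpson}
For $k\ge2$, both Simpson's rule and Young's rule have quota $(k-1)/k$.
\end{theorem}

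\begin{theorem}\label{clr}
The Condorcet least-reversal rule has quota
\[
q_{\CLR}=\frac12+\frac{\lfloor (k-1)^2/4\rfloor}{2k^2}=
\begin{cases}(5k-2)/(8k), & k\text{ even},\\ (5k^2-2k+1)/(8k^2), & k\text{ odd}.\end{cases}
\]
\end{theorem}

\begin{theorem}\label{dodgson}
Dodgson's rule satisfies the $(q,k,m)$-majority criterion for $q\ge(3k-1)/(4k)$ and fails it for $q<q_{\CLR}$.
\end{theorem}

The sufficient quota $k/(k+1)$ of KN exceeds this one by $(k-1)^2/(4k(k+1))$.

\begin{theorem}\label{runoff}
Plurality with runoff has quota $1/2$ if $m=k+1$, and quota $\max\{1/2,\,k/(k+2)\}$ if $m\ge k+2$.
\end{theorem}

\begin{theorem}\label{median}
The quota $q^*$ of the convex median rule is the unique root in $[1/2,1]$ of
\begin{equation}\label{cmeq}
q+\frac{1-q}{k}\sum_{j=m-k}^{m-1}\Bigl(1-\frac{j}{2kq}\Bigr)_+=\frac{3k-1}{4k}.
\end{equation}
It equals $1/2$ if $m=k+1$, equals $(3k-1)/(4k)$ if $2m\ge5k-1$, and lies strictly between these values otherwise. For $k+1<m\le 2k$, it satisfies
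\begin{equation}\label{quadratic}
4k(m-k-1)q^2+(5k^2+5k-2mk-m^2+m)q+m(m-1-2k)=0
\end{equation}
if and only if $2kq^*\le k+1$.
\end{theorem}

KN assert the value $(3k-1)/(4k)$ for all $m>2k$, and equation (\ref{quadratic}) for all $k+1<m\le2k$. Theorem~\ref{median} confirms both assertions for $k\le3$, but neither is true in general. For $k=4$, equation (\ref{cmeq}) gives
\[
q^*=\frac{9+\sqrt{561}}{48}\approx0.681\ \text{ if } m=9,\qquad
q^*=\frac{\sqrt{585}-3}{32}\approx0.662\ \text{ if } m=8,
\]
whereas their formulas give $11/16$ and $2/3$. The difference comes from points that members receive from opponents in positions below $k+1$.

\subsection{Majority-Inconsistent Voting Rules}

\begin{theorem}\label{core}
The proportional veto core has quota $(m-k)/m$.
\end{theorem}

\begin{theorem}\label{scoring}
A monotonic scoring rule has quota\footnote{The case $k=1$ goes back to Baharad and Nitzan (2002).}
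\begin{equation}\label{scoreq}
\frac{\alpha}{\alpha+\beta},\qquad\text{where }\ \alpha=s_1-\underline s,\quad \beta=\overline s-s_{k+1}.
\end{equation}
In particular, the quota is $k/(k+1)$ for plurality and $(2m-k-1)/(2m)$ for the Borda rule. For inverse plurality it is $1/m$ if $k=m-1$, and $1$ otherwise. For $k\ge2$, Black's rule has the same quota as the Borda rule.
\end{theorem}

\subsection{Veto Power}

To veto $l$ candidates is to force the winner into the other $m-l$, so the bounds on veto power are the theorems above with $k=m-l$. For example, the \textbf{majority loser criterion} is the case $l=1$, $q=1/2$. By (\ref{scoreq}), a monotonic scoring rule satisfies it exactly when $\alpha\le\beta$ for $k=m-1$, that is,
\[
s_1-\frac{s_2+\dots+s_m}{m-1}\le\frac{s_1+\dots+s_{m-1}}{m-1}-s_m .
\]
This is the second assertion of Theorem 10 of KN.

\subsection{Other Criteria and Tradeoffs}

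A scoring rule is \textbf{convex} if $s_1-s_2\ge\dots\ge s_{m-1}-s_m>0$. A voting rule respects \textbf{second-order positional dominance} (Stein et al., 1994) if it never elects a candidate whom one and the same rival strictly outscores under every convex scoring rule. Our last statement is Theorem 12 of KN.

\begin{theorem}\label{tradeoff}
1) If $q<2k/(3k+1)$, then no rule respects second-order positional dominance and satisfies the $(q,k,m)$-majority criterion for all $m>k$.\\
2) There is a rule that respects second-order positional dominance and satisfies the criterion for all $m>k\ge1$ and all $q\ge2k/(3k+1)$.
\end{theorem}

\section{Concluding Remarks}\label{remarks}

\textbf{Why the cycle is extremal.} The two lemmas of the Appendix say the same thing about two kinds of data. In any profile, some member does at least as well as a member of the cycle, whether we count positional points or votes against other members. This explains why one profile serves as the worst case for so many rules.

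\medskip

\textbf{Dodgson's rule.} The sufficient quota of KN tends to $1$ as $k$ grows. By Theorem~\ref{dodgson}, three quarters of the voters suffice for all $k$ and $m$, while the lower bound tends to $5/8$. We leave open where in between the exact quota lies.

\bigskip

\noindent\textbf{Appendix}\nopagebreak

\medskip

To show that a rule has quota $q^*$ we verify two claims.
\begin{itemize}
\item[(S)] If $p>q^*$, then no outsider wins.
\item[(N)] For each rational $p\in(0,q^*)$, an outsider wins in some profile with this $p$.
\end{itemize}

For (N) we use the \textbf{cyclic profile} $C(p)$ of KN, illustrated in Table~\ref{example}. All voters order the outsiders as $a_1,\dots,a_{m-k}$. Supporters put the members above them, and opponents put the members below them. Within each of the two groups, the $k$ rotations of $b_1,\dots,b_k$ occur equally often. We take $n$ such that $pn/k$ and $u/(2k)$ are integers; it can be arbitrarily large. When a rule optimizes a score, (N) follows once $a_1$ does at least as well as every member.

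Two observations are used throughout. First, in any profile $h(a,b)\le u$ for each outsider $a$ and member $b$, while in $C(p)$ candidate $a_1$ is first on $u$ ballots. Second, $b_i$ precedes $b_{i-j}$ in exactly $j$ rotations (indices modulo $k$, $0<j<k$). So in $C(p)$ the votes of each member against the other members are
\begin{equation}\label{row}
n/k,\ 2n/k,\ \dots,\ (k-1)n/k.
\end{equation}

\begin{lemma}\label{positions}
Under a monotonic scoring rule, some member scores at least $n(p\,\overline s+(1-p)\underline s)$, and each outsider scores at most $n(p\,s_{k+1}+(1-p)s_1)$. In $C(p)$ these are exactly the scores of each member and of $a_1$.
\end{lemma}

\begin{proof}
The members receive on average $\overline s$ from a supporter and at least $\underline s$ from an opponent. An outsider receives at most $s_{k+1}$ from a supporter and at most $s_1$ from an opponent. In $C(p)$ these bounds are attained, and all members have equal scores.
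\end{proof}

\begin{lemma}\label{pairs}
In every profile there is a member $b$ such that
\[
\sum_{c\in S}h(b,c)\ \ge\ \frac nk\,(1+2+\dots+|S|)\qquad\text{for all } S\subseteq B\setminus\{b\}.
\]
\end{lemma}

\begin{proof}
Let $R_i(c)\in\{1,\dots,k\}$ be the position of $c$ among the members on ballot $i$, and let $b$ minimize $\sum_iR_i(b)$. For $c\in B\setminus\{b\}$ put
\[
d_i(c)=\begin{cases}R_i(b)-R_i(c), & \text{if voter $i$ prefers $c$ to $b$},\\
R_i(b)-R_i(c)+k, & \text{if voter $i$ prefers $b$ to $c$}.\end{cases}
\]
For fixed $c$, the choice of $b$ gives $\sum_i d_i(c)\le k\,h(b,c)$. For fixed $i$, the integers $d_i(c)$ are positive and distinct modulo $k$. Hence
\[
k\sum_{c\in S}h(b,c)\ \ge\ \sum_{i=1}^n\sum_{c\in S}d_i(c)\ \ge\ n\,(1+2+\dots+|S|).\qedhere
\]
\end{proof}

\head{Proof of Theorem~\ref{simpson}.}

(S) Here $u<n/k\le n/2$. Some $b$ is the favorite member of at least $n/k>u$ voters. Choose $2u+1$ voters, including $u+1$ of these. At least $u+1$ of the chosen voters are supporters, so the chosen voters give $b$ at least $u+1$ votes against every rival. Thus $\Si(b)>u$ and $\Yo(b)<n-2u$. An outsider $a$ has $h(a,b)\le u$, so $\Si(a)\le u$ and $\Yo(a)\ge n-2u$.

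(N) Here $u>n/k$. By (\ref{row}), each member $b$ has $\Si(b)\le n/k$ and $\Yo(b)\ge n-2n/k\ge0$. Since $a_1$ is first on $u$ ballots, $\Si(a_1)\ge u$ and $\Yo(a_1)\le(n-2u)_+$. \qed

\head{Proof of Theorem~\ref{clr}.}

Put
\[
\lambda=\max_{0\le r<k}\ \sum_{j=1}^r\Bigl(\frac12-\frac jk\Bigr)
=\max_{0\le r<k}\frac{r(k-1-r)}{2k}=k\Bigl(q_{\CLR}-\frac12\Bigr).
\]

(S) Take $b$ from Lemma~\ref{pairs}, and let $S=\{c\neq b: h(b,c)<n/2\}$. Since $p>1/2$, we have $S\subseteq B$, and the lemma gives $\CLR(b)=\sum_{c\in S}(n/2-h(b,c))\le n\lambda$. An outsider $a$ has $\CLR(a)\ge k(n/2-u)=kn(p-1/2)>n\lambda$.

(N) By (\ref{row}), each member $b$ has $\CLR(b)\ge n\lambda$, while $\CLR(a_1)=kn(p-1/2)_+\le n\lambda$. \qed

\head{Proof of Theorem~\ref{dodgson}.}

Let $w=\lfloor n/2\rfloor+1$. A swap changes one vote in one pairwise comparison. Hence $\Do\ge\CLR$, and $\Do(a)\ge k(w-u)$ for each outsider $a$.

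Let $p>(3k-1)/(4k)\ge1/2$, and choose $w$ supporters. Raising a member to the top of a supporter's ballot takes $(k-1)/2$ swaps on average over the members. So some member $b$ can be raised to the top of all $w$ ballots with at most $w(k-1)/2$ swaps. Since $u<n(k+1)/(4k)<w(k+1)/(2k)$, we get $\Do(b)\le w(k-1)/2<k(w-u)$, and no outsider wins.

Let $p<q_{\CLR}$ be rational and $n$ large. In $C(p)$, raising $a_1$ to the top of $(w-u)_+$ supporters' ballots makes it a majority winner. So, for each member $b$,
\[
\Do(a_1)\le k\bigl(n(p-1/2)+1\bigr)_+\le n\lambda\le\CLR(b)\le\Do(b),
\]
and an outsider wins. \qed

\head{Proof of Theorem~\ref{runoff}.}

(S) Since $p>1/2$, a member beats any outsider in the runoff, so it suffices that some member is a finalist. This is clear if $m=k+1$. Otherwise some member has at least $pn/k>u/2$ first places, and at most one outsider has more than $u/2$.

(N) If $p<1/2$, then $a_1$ is a majority winner in $C(p)$. Otherwise $m\ge k+2$ and $pn/k<u/2$. Exchanging $a_1$ and $a_2$ on half of the opponents' ballots makes them the two finalists. \qed

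\head{Proof of Theorem~\ref{median}.}

Write the left side of (\ref{cmeq}) as $f(q)=q+(1-q)g(q)$. The function $g$ is continuous and nondecreasing with values in $[0,1)$, so $f=1-(1-q)(1-g)$ is continuous and strictly increasing on $[1/2,1]$. Also $f(q)\ge q$, and
\begin{equation}\label{half}
g(1/2)\le\frac1k\sum_{j=1}^{k}\Bigl(1-\frac jk\Bigr)=\frac{k-1}{2k},
\end{equation}
so $f(1/2)\le(3k-1)/(4k)$. Thus (\ref{cmeq}) has a unique root $q^*$, and $1/2\le q^*\le(3k-1)/(4k)$.

For $p\ge1/2$, apply Lemma~\ref{positions} to the score $T_t$ with $t=2kp\ge k$. Here
\[
s_1=1,\qquad s_{k+1}=1-\frac1{2p},\qquad \overline s=1-\frac{k-1}{4kp},\qquad \underline s=g(p).
\]
The bound for outsiders is $n/2$, and the bound for members is $n/2+n(f(p)-f(q^*))$.

(S) Since $p>1/2$, a majority winner is a member. If there is none, the two bounds give $\CM(b)<t\le\CM(a)$ for some member $b$ and every outsider $a$.

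(N) If $p<1/2$, then $a_1$ is a majority winner in $C(p)$. If $1/2\le p<q^*$, then $k\ge2$ and there is no majority winner. Each member $b$ has $T_t(b)<n/2$, so $\CM(b)\ge t$. Since $T_\tau(a_1)=n(1-kp/\tau)$ for $\tau\ge k$, we have $\CM(a_1)=t$.

It remains to read off the special cases. We have $q^*=1/2$ exactly when (\ref{half}) is an equality, that is, when $m=k+1$ or $k=1$. We have $q^*=(3k-1)/(4k)$ exactly when $g$ vanishes at this point, that is, when $m-k\ge(3k-1)/2$; this includes $k=1$. Finally, let $k+1<m\le2k$. Keeping only the terms with $j\le k$ turns (\ref{cmeq}) into
\[
q+\frac{(1-q)(2k-m+1)}{k}\Bigl(1-\frac{m}{4kq}\Bigr)=\frac{3k-1}{4k},
\]
which becomes (\ref{quadratic}) on multiplication by $4k^2q$. The omitted terms are nonnegative and start at $j=k+1$, so their sum vanishes at $q^*$ exactly when $2kq^*\le k+1$. \qed

\head{Proof of Theorem~\ref{core}.}

(S) Since $m-k<mp$, the supporters block each outsider with $S=B$.

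(N) A coalition of $v$ voters blocking $a_1$ needs a nonempty set $S$. In $C(p)$ it therefore consists of supporters, and $S\subseteq B$. But then $m-|S|\ge m-k>mp\ge mv/n$, so $a_1$ is not blocked. \qed

\head{Proof of Theorem~\ref{scoring}.}

We have $\alpha>0$ and $\beta\ge0$. In Lemma~\ref{positions}, the bound for members minus the bound for outsiders is $n(p(\alpha+\beta)-\alpha)$. This gives both (S) and (N). The pair $(\alpha,\beta)$ is $(1,1/k)$ for plurality and $((2m-k-1)/2,(k+1)/2)$ for the Borda rule. For inverse plurality it is $(1/k,1)$ if $k=m-1$, and $(1/k,0)$ otherwise.

The Borda quota is at least $1/2$, so above it no outsider is a Condorcet winner. For $k\ge2$, no member is a Condorcet winner in $C(p)$, by (\ref{row}). Hence (S) and (N) pass from the Borda rule to Black's rule. \qed

\head{Proof of Theorem~\ref{tradeoff}.}

1) Take $m=2k$ and the profile $C(p)$ with $q<p<2k/(3k+1)$. For a convex scoring rule, $\alpha\ge s_1-s_{k+1}$, and $s_j-s_{k+1}\le\frac{k+1-j}{k}(s_1-s_{k+1})$ for $j\le k$. Averaging over $j$ gives $\beta\le\frac{k+1}{2k}\alpha$, so $p<\alpha/(\alpha+\beta)$. By Lemma~\ref{positions}, $a_1$ strictly outscores every member. Thus dominance excludes all members, while the criterion excludes all outsiders.

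2) Call a nonempty set $B\subseteq A$ \emph{strong} if the share of its supporters exceeds $2|B|/(3|B|+1)$, which is at least $1/2$. The set $A$ is strong. Any two strong sets have a common supporter, so they are nested. Let $k$ be the size of the smallest one, and elect the candidates who maximize $(T_k,\Bo)$ lexicographically.

If $k<m$, the score $T_k$ has $\alpha\le1$ and $\beta=(k+1)/(2k)$, so its quota is at most $2k/(3k+1)$. Hence all winners lie in the smallest strong set, and therefore in every strong set. If $a$ strictly outscores $b$ under all convex scoring rules, then it does so under $\Bo$ and under $T_k+\varepsilon\,\Bo$ for all $\varepsilon>0$. Thus $T_k(a)\ge T_k(b)$ and $\Bo(a)>\Bo(b)$, and $b$ does not win. \qed

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Baharad, E. and Nitzan, S. (2002). Ameliorating majority decisiveness through expression of preference intensity. \emph{American Political Science Review}, 96:745--754.

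Baharad, E. and Nitzan, S. (2003). The Borda rule, Condorcet consistency and Condorcet stability. \emph{Economic Theory}, 22:685--688.

Greenberg, J. (1979). Consistent majority rules over compact sets of alternatives. \emph{Econometrica}, 47:627--636.

Huang, H., Ma, J., Shapira, A., Sudakov, B., and Yuster, R. (2013). Large feedback arc sets, high minimum degree subgraphs, and long cycles in Eulerian digraphs. \emph{Combinatorics, Probability and Computing}, 22:859--873.

Kondratev, A. Y. (2018). Positional voting methods satisfying the criteria of weak mutual majority and Condorcet loser. \emph{Automation and Remote Control}, 79:1489--1514.

Kondratev, A. Y. and Nesterov, A. S. (2020). Measuring majority power and veto power of voting rules. \emph{Public Choice}, 183:187--210. arXiv:1811.06739.

Moulin, H. (1981). The proportional veto principle. \emph{Review of Economic Studies}, 48:407--416.

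Saari, D. G. (2000). Mathematical structure of voting paradoxes: I. Pairwise votes. \emph{Economic Theory}, 15:1--53.

Stein, W. E., Mizzi, P. J., and Pfaffenberger, R. C. (1994). A stochastic dominance analysis of ranked voting systems with scoring. \emph{European Journal of Operational Research}, 74:78--85.

Usiskin, Z. (1964). Max-min probabilities in the voting paradox. \emph{Annals of Mathematical Statistics}, 35:857--862.

\endgroup

\end{document}
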